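# Which Inductions Can Be Validated by an Ordering on Atoms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratulat's criterion validates the back-links of a cyclic pre-proof by comparing inductive atoms in an ordering that is stable under substitutions. We ask whether it proves everything that ordinary induction proves. We allow arbitrary cuts, measures and orderings, and assume that eigenvariables are new on their branch. The answer is no: over term algebras the criterion is sound for regular coinduction, and it cannot prove that a transitive closure is transitive.

Induction is recovered if no atom depends on itself through instances of the productions. For definitions with uninterpreted side conditions and base cases, this condition is also necessary. We also determine which finite non-trivial sets of equational hypotheses recover induction for all definitions without nullary predicates. Finally, for graph reachability over zero, successor and pairing, the set of provable sequents is $\Sigma^0_2$-complete. It is $\Pi^1_1$-complete if the orderings must be well-founded, and some provable sequent needs an undecidable ordering.

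## 1 Introduction

In [13, 14], Stratulat proposed a soundness criterion for cyclic pre-proofs in first-order logic with inductive definitions. The usual criterion, the global trace condition [4], concerns all infinite paths. Stratulat's makes one comparison for each back-link lying on a cycle. A root sequent is instantiated by the substitutions collected on the way to a bud, and the inductive atoms at the two ends are compared in the multiset extension of an ordering. The ordering must be stable under substitutions, but [14] does not require it to be well-founded. The check takes polynomial time if comparing two atoms does.

The rejection of a pre-proof says little about the strength of the criterion, because another pre-proof of the same sequent may be accepted. A first test of strength is whether the criterion proves the theorems of LKID, the calculus with explicit induction rules. The global trace condition passes this test [4] and proves strictly more [3]. To our knowledge, the question has not been considered for the ordering criterion.

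We answer it for the criterion as specified in Section 2.1, where eigenvariables are new on their branch.

1. The criterion is sound for a large class of non-least fixed points over term algebras (Theorem 1). For the natural numbers together with a transitive closure, it is incomparable with LKID.
2. It contains LKID if the calls of the definition form no cycle. For *open* definitions, whose side conditions and base cases are uninterpreted, the converse holds. For function-free definitions, it contains LKID only if LKID's theorems need no back-links at all (Theorem 2).
3. Consider a finite set of equations having a model with at least two elements. As hypotheses, they recover induction for all definitions without nullary predicates exactly when the terms that they equate with a variable are not all iterates of one unary symbol (Theorem 3). Thus $p(s(x))=x$ suffices, whereas the freeness axioms of constructors do not.
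4. For graph reachability over zero, successor and pairing, provability is $\Sigma^0_2$-complete, and it is $\Pi^1_1$-complete with well-founded orderings. Restricting to decidable orderings loses theorems (Theorem 4).

Section 2 fixes the calculus and the criterion. Section 3 proves the results and compares them with earlier work. Section 4 concludes.

## 2 Sequent calculus with ordered back-links

**Syntax.** The countable language $\Sigma$ has equality, finitely many inductive predicate symbols, and infinitely many ordinary predicate symbols of each arity. Constants count as function symbols. A *definition* $\Phi$ is a finite set of *productions*

$$\overline Q\wedge A_1\wedge\dots\wedge A_k\Rightarrow P(\overline t),\tag{1}$$

where $\overline Q$ is a conjunction of ordinary atoms and $A_1,\dots,A_k,P(\overline t)$ are inductive atoms. We write $\overline y$ for the variables of (1).

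**Inference rules.** The system $\mathrm{CLKID}^\omega_N$ has the rules of LK, including cut, weakening and contraction. It also has reflexivity of equality, the unfolding of a production in the succedent, and the rules

$$\frac{\Gamma\vdash\Delta}{\Gamma[\delta]\vdash\Delta[\delta]}\,(Subst)\qquad
\frac{\Gamma[x\mapsto u]\vdash\Delta[x\mapsto u]}{\Gamma,x=u\vdash\Delta}\,(Gen)$$

$$\frac{\cdots\quad\Gamma,\overline u=\overline t,\overline Q,A_1,\dots,A_k\vdash\Delta\quad\cdots}{\Gamma,P(\overline u)\vdash\Delta}\,(Case).$$

In $(Gen)$, the variable $x$ does not occur in $u$. The rule $(Case)$ has one premise for each production of $P$, with $\overline y$ as eigenvariables.

**Semantics.** The *facts* of a structure $M$ are the expressions $P(\overline a)$ with $P$ inductive and $\overline a\in P^M$. We call $M$ a *fixed point* if it satisfies the productions and every fact is the conclusion of a production instance whose premises hold in $M$. These conditions form a finite first-order theory, the *completion* of $\Phi$. A fixed point is *standard* if its facts form the least set closed under the productions.

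A *support* of a fixed point chooses one such production instance for each fact $\alpha$. We write $\alpha\rightsquigarrow\beta$ if $\beta$ is an inductive premise of the chosen instance. *Logical* validity and consequence refer to all first-order structures, with sequents read as their universal closures.

**Explicit induction.** Let $F$ assign to each inductive $P$ a formula $F_P(\overline x)$, possibly with parameters. For $A\equiv P(\overline t)$, put $A^F\equiv F_P(\overline t)$. Let $Cl(F)$ be the conjunction of the productions, quantified over their variables, with each inductive atom $A$ replaced by $A^F$. The *induction axioms* are the sequents

$$Cl(F),\,P(\overline x)\vdash F_P(\overline x).$$

We use the Henkin soundness and completeness theorem of [4] in the following form: a sequent is provable in LKID if and only if it is a logical consequence of the productions and the induction axioms.

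### 2.1 Ordered proofs

Following [14], a *normalised tree-set* is a finite set of finite derivation trees whose terminal nodes are axioms or *buds*. The buds are exactly the premises of $(Subst)$. Each bud has a back-link to a root labelled by the same sequent, its *companion*. The tree edges and the back-links form a digraph, whose strongly connected components we call SCCs.

An *rb-path* $[R,\dots,H,B]$ leads from a root to a bud of the same tree. Its *cumulative substitution* $\theta$ is the composition of the substitutions of its $(Gen)$-steps.

A *trace* from $R$ to $H$ picks an inductive atom in each antecedent. At $(Gen)$ the substitution is applied to the atom. At $(Case)$ the principal atom may pass to one of the $A_m$, which is a *progress point*. Otherwise the atom is unchanged.

An *ordering* is an irreflexive and transitive relation $>$ on inductive atoms such that $l>r$ implies $l[\sigma]>r[\sigma]$ for every substitution $\sigma$.

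**Definition 1 (ordered proof [14, Definitions 5 and 6]).** An *ordered proof* is a normalised tree-set in which each non-singleton SCC has an ordering $>$, and each root $R$ of such an SCC has a *measure* $\mathcal A_R$. The measure is a finite multiset of inductive antecedent atoms of $R$.

The following must hold for every rb-path $[R,\dots,H,B]$ inside the SCC. Let $\delta$ be the substitution of its $(Subst)$-step and $R'$ the companion of $B$. Delete common atoms pairwise from $\mathcal A_R[\theta]$ and $\mathcal A_{R'}[\delta]$, leaving $X$ and $Y$. Then $X$ is non-empty, and for every $r\in Y$ there is a member $l[\theta]$ of $X$ with $l[\theta]>r$ and a trace from $l$ at $R$ to $r$ at $H$.

In [14], the deleted atoms must satisfy a further condition on traces. It can be imposed or omitted here: our negative results do not use it, and our constructions delete no atoms.

We write $\mathrm{Ord}$ for the set of root sequents of ordered proofs. We write $\mathrm{Ord}_{wf}$ for those obtained with well-founded orderings, and LKID for the set of theorems of that calculus.

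**Remark 1.** We make explicit three conventions on which [14] relies.

- The multiset $X$ is non-empty, as its Lemma 4 needs.
- Measures commute with substitution, as its Lemma 5 needs.
- An eigenvariable does not occur free at any earlier node of its branch in its tree.

The last convention is essential to our negative results. Without it, $\theta$ could instantiate a root variable by an equation about an unrelated variable of the same name. The step in [14, Theorem 1] which infers that the cumulative instance of the root is false would then fail.

**Lemma 1.** *Every logical consequence of the completion has a derivation without buds. Every logical consequence of the completion and of sequents with ordered proofs has an ordered proof that uses no further orderings.*

*Proof.* The rule $(Gen)$ reduces $x=y,G(x)\vdash G(y)$ to an axiom. Hence the equality axioms are derivable, and the calculus without $(Subst)$ is complete for first-order logic. The completion is derivable by unfolding and $(Case)$. This gives the first claim.

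For the second, cut on the universal closures of the finitely many sequents needed. Reduce each closure by logical rules to a renaming of its sequent, and end with $(Subst)$ and a back-link into the given proof. No new node lies on a cycle. ∎

## 3 The strength of the ordering criterion

### 3.1 Extracting descending sequences

We write $l^\rho$ for the value of an atom $l$ under a valuation $\rho$.

**Lemma 2 (descent).** *Suppose that a root sequent of an ordered proof is false in a fixed point $M$ with a given support. Let $d$ bound the lengths of the rb-paths. Then there are an ordering $>$ of the proof and facts $\alpha_0,\alpha_1,\dots$ such that, for every $i$:*

1. *$\alpha_{i+1}$ is reached from $\alpha_i$ by at least one and at most $d$ steps of $\rightsquigarrow$;*
2. *$(\alpha_i,\alpha_{i+1})=(l^\rho,r^\rho)$ for some atoms $l>r$ and some valuation $\rho$.*

*Proof.* Start at the root with a falsifying valuation, and repeatedly pass to a falsified premise. At $(Case)$ the principal atom denotes a fact, and we choose the premise and the values of $\overline y$ given by its support. At $(Subst)$ we compose the valuation with $\delta$ and follow the back-link. Axioms are true, so this path is infinite. It eventually stays in one non-singleton SCC, with ordering $>$, where it visits roots $R_0,R_1,\dots$.

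Consider the rb-path leaving $R_n$. Since eigenvariables are new, a single valuation $\rho_n$ falsifies all its sequents from $R_n$ to $H$. This valuation satisfies the principal equation of each $(Gen)$-step. Hence $l[\theta]^{\rho_n}=l^{\rho_n}$ for every $l$. Along a trace, the value makes one $\rightsquigarrow$-step at each progress point and is otherwise constant.

Build a forest whose level $n$ consists of the members of $\mathcal A_{R_n}$, counted with multiplicity and valued under $\rho_n$. If a member of level $n+1$ is deleted in Definition 1, its parent is the member deleted with it. The two have the same value. Every other member of level $n+1$ gives some $r\in Y$. Its parent is a member $l$ supplied by Definition 1, and we call this edge *strict*.

The trace of a strict edge has a progress point, since otherwise $r\equiv l[\theta]$, contrary to $l[\theta]>r$. So the values at the ends of a strict edge satisfy 1 and 2.

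Each member has either one child, joined by a non-strict edge, or only children joined by strict edges. Contract the non-strict edges. The resulting forest is finitely branching and has finitely many roots. It is infinite, because every level has a member in $X$, and such a member is the last of its contracted node. König's lemma gives an infinite branch, whose values are the required facts. ∎

A structure is *free* if its universe is the set of terms over some set of variables and function symbols are interpreted syntactically. Its facts are atoms and its valuations are substitutions.

The *shape* of an atom results from replacing all its variables by one fixed variable. A free fixed point is *bounded* if, for some support, only finitely many shapes are reachable from each fact.

**Theorem 1 (soundness for non-least fixed points).**

1. *Every sequent in $\mathrm{Ord}_{wf}$ is true in every free fixed point.*
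2. *Every sequent in $\mathrm{Ord}$ is true in every bounded free fixed point.*
3. *If $\Phi$ is function-free, every function-free sequent in $\mathrm{Ord}$ is true in every infinite fixed point. Its proof may use function symbols.*

*Proof.* If the sequent is false in a free fixed point, Lemma 2 and stability give $\alpha_0>\alpha_1>\cdots$. This proves 1. In the bounded case, two of these atoms have the same shape $A$. Transitivity and stability then give $A>A$, which proves 2.

For 3, suppose that the sequent is false in an infinite fixed point. Forget the function symbols of $\Sigma$ and add Skolem functions, including functions that choose a support. By the Ehrenfeucht–Mostowski theorem [7], there is an elementarily equivalent countable structure generated by distinct order indiscernibles $(c_q)_{q\in\mathbb Q}$.

The substructure generated by finitely many $c_q$ contains no other $c_{q'}$. Otherwise, by indiscernibility, one term in these generators would equal all $c_{q''}$ with $q''$ close to $q'$. The facts reachable from a given fact have their arguments in one such substructure, so they involve only finitely many $c_q$ as arguments.

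Identify the universe with the set of all $\Sigma$-terms in such a way that every non-variable term is some $c_q$ with $q\in\mathbb N$. Interpret the function symbols of $\Sigma$ syntactically. The result is a bounded free fixed point in which the sequent is false, contrary to 2. ∎

Part 1 covers the greatest fixed point over a term algebra. Part 2 covers the *regular* coinductive interpretation, which is the union of all finite self-supporting sets of atoms and is a fixed point [5]. To see that it is bounded, enumerate these sets and support each fact inside the first set containing it.

**Example 1.** Define the transitive closure by

$$E(x,y)\Rightarrow T(x,y),\qquad E(x,y)\wedge T(y,z)\Rightarrow T(x,z).$$

LKID proves $T(x,y),T(y,z)\vdash T(x,z)$ with the induction formula $T(y,z)\to T(x,z)$. For distinct variables $a,b,c$, consider the free structure with

$$E=\{(a,a),(b,c)\},\qquad T=\{(a,a),(a,b),(b,c)\}.$$

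It is a bounded fixed point, in which $T(a,b)$ supports itself, and $T$ is not transitive. So the sequent is not in $\mathrm{Ord}$. This remains so after adding hypotheses true in the term algebra, such as injectivity and disjointness of constructors.

**Example 2.** Add the productions $\Rightarrow N(0)$ and $N(x)\Rightarrow N(sx)$. Berardi and Tatsuta [3] give a Henkin countermodel to their 2-Hydra statement. It remains one when $E$ and $T$ are interpreted as empty, so the statement is not in LKID.

Their cyclic proof uses the left equality rule only as $(Gen)$. With the measure $\{Nx,Ny\}$, its three rb-paths compare

- $\{N(ssx''),N0\}$ with $\{N(sx''),Nx''\}$;
- $\{N0,N(ssy'')\}$ with $\{N(sy''),Ny''\}$;
- $\{N(sx'),N(ssy'')\}$ with $\{Nx',Ny''\}$.

The proper subterm ordering on arguments validates all three along the traces given in [3]. Hence, for this definition, both $\mathrm{Ord}$ and $\mathrm{Ord}_{wf}$ are incomparable with LKID.

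### 3.2 Deriving the induction axioms

The next lemma refines the translation of induction into cycles from [4]. Before closing a cycle, it uses a cut and $(Gen)$ to choose the terms that the ordering will compare.

**Lemma 3 (orientation).** *Fix a finite set $\Theta$ of sentences, an ordering $>$ and a family $F$. Suppose that, for every production (1) and every $m\le k$, there are finitely many pairs $(\overline u_j,\overline v_j)$ of vectors of terms in new variables $\overline z$ such that $P(\overline u_j)>A_m[\overline y\mapsto\overline v_j]$ and*

$$\Theta,\overline Q\ \vdash\ F_P(\overline t),\ \bigvee\nolimits_j\exists\overline z\,(\overline t=\overline u_j\wedge\overline y=\overline v_j)\tag{2}$$

*is logically valid. Then each sequent $\Theta,Cl(F),P(\overline x)\vdash F_P(\overline x)$ has an ordered proof using only $>$.*

*Proof.* Take these sequents as roots, with measures $\{P(\overline x)\}$, and apply $(Case)$. In the premise for (1), cut successively on $A_1^F,\dots,A_k^F$. The sequent with all of them in its antecedent is logically valid, thanks to $Cl(F)$. After weakening, the remaining sequents are

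$$\Theta,Cl(F),\overline x=\overline t,\overline Q,A_m\vdash A_m^F,F_P(\overline x).$$

Cut on $\bigvee_j\exists\overline z\,(\overline x=\overline u_j\wedge\overline y=\overline v_j)$. One premise is logically valid by (2). In the other, decompose the cut formula, apply $(Gen)$ to its equations, and weaken. With $A\equiv A_m[\overline y\mapsto\overline v_j]$, branch $j$ ends in

$$\Theta,Cl(F),A\vdash A^F.$$

This is an instance of a root, so we close it by $(Subst)$ and a back-link. The cumulative substitution maps $\overline x$ to $\overline u_j$. There is a trace from $P(\overline x)$ to $A$, and $P(\overline u_j)>A$. Lemma 1 closes the logically valid sequents. ∎

**Definition 2 (calls, open definitions).** Write $A\to_\Phi A'$ if some substitution instance of a production has conclusion $A$ and has $A'$ as an inductive premise. We call $\Phi$ *acyclic* if $\to_\Phi$ has no cycle, and *terminating* if it has no infinite chain.

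We call $\Phi$ *open* if both of the following hold:

- each production has exactly one ordinary premise, its *guard* $G(\overline y)$, whose symbol occurs in no other production;
- each inductive $P$ has a production $G_P(\overline x)\Rightarrow P(\overline x)$ with distinct variables $\overline x$.

Every definition has an open version with the same calls. It retains the recursion and leaves the side conditions and base cases uninterpreted.

**Theorem 2 (derivability of induction).**

1. *If $\Phi$ is acyclic, then $\mathrm{LKID}\subseteq\mathrm{Ord}$. If $\Phi$ is terminating, then $\mathrm{LKID}\subseteq\mathrm{Ord}_{wf}$.*
2. *If $\Phi$ is open, both converses hold.*
3. *If $\Phi$ is function-free, then $\mathrm{LKID}\subseteq\mathrm{Ord}$ if and only if every fixed point is standard. In that case every theorem of LKID has a derivation without buds.*

*Proof.* 1. If $\Phi$ is acyclic, the transitive closure $\to_\Phi^+$ is an ordering. It is well-founded if $\Phi$ is terminating. Apply Lemma 3 with $\Theta$ empty and the single pair $(\overline t[\overline y\mapsto\overline z],\overline z)$. This gives all induction axioms, and Lemma 1 gives the rest.

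2. Take an infinite chain $L_0\to_\Phi L_1\to_\Phi\cdots$ and a witnessing production instance for each step. If there is a cycle, choose both periodically. Let $Z_0=\{L_i: i\ge0\}$. Let $Z_1$ be the set of inductive premises of the chosen instances that are not in $Z_0$.

Over the term algebra, make true the guards of the chosen instances, and make $G_P(\overline t)$ true for $P(\overline t)\in Z_1$. All other guards are false. Taking $Z_0\cup Z_1$ as the facts gives a free fixed point. In the periodic case it has finitely many facts, so it is bounded.

Put $F_P=G_P$. Every chosen instance has a premise in $Z_0$, where $F$ is false. Hence $Cl(F)$ holds, and the induction axiom fails at $L_0$. Now apply parts 1 and 2 of Theorem 1.

3. If every fixed point is standard, the induction axioms are consequences of the completion, and Lemma 1 applies.

Otherwise, take a non-standard fixed point $M$. Add infinitely many elements, keep the ordinary relations, and close the facts under the productions. This gives an infinite fixed point $M'$. A retraction onto $M$ maps the least closed set of facts of $M'$ into that of $M$. So $M'$ is non-standard too.

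Interpret ordinary symbols not occurring in $\Phi$ by the least closed set of $M'$, and take them as $F$. A function-free induction axiom is then false in $M'$. By Theorem 1(3), it is not in $\mathrm{Ord}$. ∎

For a single call, acyclicity is a unification test. The observation may be folklore.

**Lemma 4.** *Suppose that $\Phi$ has just one inductive premise $A'$, in a production with conclusion $A$. Then $\Phi$ is acyclic if and only if $A$ and $A'$, not renamed apart, have no unifier.*

*Proof.* A unifier gives a cycle of length one. Conversely, a cycle of length $n$ solves the equations $A'_{(i)}=A_{(i+1)}$, $i\in\mathbb Z/n$, between variable-disjoint copies of the production. Let $\mu$ be a most general unifier of these equations.

Rotating the copies permutes the equations, so it changes $\mu$ only by a renaming. Follow $\mu$ by the substitution sending all variables to one variable. The result is invariant under rotation. It therefore assigns the same term to all copies of each variable, and so unifies $A$ and $A'$. ∎

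**Example 3.** Consider $\Rightarrow x\le x$ and $sx\le y\Rightarrow x\le y$. By Lemma 4 and Theorem 2, transitivity of $\le$ is in $\mathrm{Ord}$.

It is not in $\mathrm{Ord}_{wf}$. For distinct variables $a,b$, the facts $t\le s^nt$ and $s^na\le b$, for all terms $t$ and $n\ge0$, form a free fixed point. They include $a\le b$ and $b\le sb$, but not $a\le sb$. Thus admitting orderings that are not well-founded adds theorems.

### 3.3 Adding equational hypotheses

Let $\Theta$ be a finite set of universally closed equations that has a model with at least two elements. Let $I$ be the set of terms $t$, with no variable other than $x$, such that $\Theta$ implies $t=x$. Every term in $I$ contains $x$. We write $t(u)$ for $t[x\mapsto u]$, and note that $I$ is closed under composition.

We call $\Theta$ *rigid* if $I=\{x\}$ or $I\subseteq\{f^n(x):n\ge0\}$ for one unary symbol $f$.

**Lemma 5.** *Suppose that $\Theta$ is not rigid, and let $\mathcal T$ be a finite set of terms. There are $u,v\in I$ such that no instance of $u$ is an instance of any $t^v$ with $t\in\mathcal T$. Here $t^v$ results from replacing every variable $y$ of $t$ by $v(y)$.*

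*Proof.* We first find $a,b\in I$ without a common instance.

Suppose that some $e\in I$ contains a non-unary symbol. The topmost such symbol has at least two arguments $e_1,e_2,\dots$. Obtain $a$ from $e$ by replacing the argument $e_1$ with $e(e_1)$, and $b$ by replacing the argument $e_2$ with $e(e_2)$. If $a(\tau)\equiv b(\tau')$, then

$$e(e_1(\tau))\equiv e_1(\tau'),\qquad e_2(\tau)\equiv e(e_2(\tau')).$$

The first identity forces $\tau'$ to be larger than $\tau$, and the second forces the opposite.

Otherwise all symbols in $I$ are unary. By composition, some $e\in I$ is a word $f^kg\cdots x$ with $k\ge1$ and $g\ne f$. Take $a\equiv e$, and obtain $b$ by inserting the word $e$ after the first $f$ of $a$. Then $b$ begins with $f^{k+1}$, so it has no common instance with $a$.

Now regard words over $\{a,b\}$ as compositions. The maps $\tau\mapsto a(\tau)$ and $\tau\mapsto b(\tau)$ are injective with disjoint ranges. So distinct words of equal length have no common instance.

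Choose $n$ with $2^n>|\mathcal T|$. Let $j$ exceed the greatest depth of a term in $\mathcal T$ plus the greatest depth of a word of length $n$. Put $c\equiv a^j(x)$ and $u\equiv c(a^{h+1}(x))$, where $h$ is the depth of $c$.

An instance of $u$ is $c(\tau)$ with $\tau$ deeper than $c$. The substitution $x\mapsto\tau$ is injective on the subterms of $c$. Indeed, two distinct subterms disagree either in a function symbol or in a pair $x,e$ with $e\not\equiv x$. In the latter case, $e(\tau)$ is larger than $\tau$ if $e$ contains $x$, and shallower than $\tau$ if $e$ is ground.

A ground term of $\mathcal T$ is too shallow to be an instance of $u$. For every other $t\in\mathcal T$, fix a variable position $p$. Suppose that $c(\tau)$ is an instance of $t^w$ for a word $w$ of length $n$. Then $c(\tau)|_p$ is an instance of $w$. All occurrences of $x$ in $c$ have depth at least $j$. Together with the injectivity just shown, this implies that $c|_p$ is already an instance of $w$. That happens for at most one $w$, independently of $\tau$.

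So each $t$ excludes at most one word of length $n$. Any remaining word serves as $v$. ∎

From now on, $\Phi_r$ denotes the definition of *reachability*:

$$C(x)\Rightarrow P(x),\qquad E(x,y)\wedge P(y)\Rightarrow P(x).$$

One induction proves $P(x)\vdash\exists y\,C(y)$ in LKID.

**Theorem 3 (equational dichotomy).** *Let $\Theta$ be a finite set of universally closed equations that has a model with at least two elements.*

1. *Suppose that $\Theta$ is not rigid and that no inductive predicate of $\Phi$ is nullary. Then there is a well-founded ordering, decidable in polynomial time, with which every LKID theorem of the form $\Theta,\Gamma\vdash\Delta$ has an ordered proof.*
2. *If $\Theta$ is rigid, then for $\Phi_r$ the sequent $\Theta,P(x)\vdash\exists y\,C(y)$ is not in $\mathrm{Ord}$.*

*Proof.* 1. Apply Lemma 5 to the set $\mathcal T$ of first arguments of the inductive premises of $\Phi$. Put $A>A'$ if the first argument of $A$ is an instance of $u$ and that of $A'$ is an instance of some $t^v$. This relation is stable and is decided by matching. No atom occurs on both sides of it, so it is a well-founded ordering.

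In Lemma 3, take the single pair of vectors $(u(z_1),z_2,\dots)$ and $(v(z'_1),v(z'_2),\dots)$, with distinct new variables. Since $u,v\in I$, the sequent (2) is valid. We obtain all induction axioms under $\Theta$, and conclude by Lemma 1.

2. Take the algebra of terms modulo $\Theta$. Distinct variables $a_0,a_1,\dots$ denote distinct elements. Put $P=\{a_i:i\ge0\}$, $E=\{(a_i,a_{i+1}):i\ge0\}$ and $C=\emptyset$. This fixed point falsifies the sequent.

By rigidity, a term equal to $a_i$ modulo $\Theta$ has the form $f^m(z)$ for a variable $z$. Moreover $z\equiv a_i$, since $\Theta$ has a model with at least two elements.

Suppose that there is an ordered proof. Apply Lemma 2 and lift the valuation in its clause 2 to a substitution. Stability gives $P(f^m(a_i))>P(f^n(a_j))$ with $i<j$. These two atoms have a unifier, contradicting irreflexivity. ∎

**Example 4.** Each of $p(s(x))=x$ and $x+0=x$ makes the sequent of Example 1 provable, although neither shares a non-logical symbol with it.

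With the explicit definition $\mathit{fst}(x,y)=x$, a recursive path ordering suffices in Theorem 3(1). Put $\mathit{fst}$ above all predicate symbols in the precedence. In Lemma 3, replace the first argument $t_1$ of the conclusion by $\mathit{fst}(\dots\mathit{fst}(t_1,r_1)\dots,r_n)$, where $r_1,\dots,r_n$ are the arguments of $A_m$, and rename $\overline y$ to $\overline z$. In particular, explicit definitions of function symbols are not conservative for the criterion.

### 3.4 Measuring the set of theorems

Here the definition is $\Phi_r$, and the function symbols are $0$, $s$ and a pairing $\langle\cdot,\cdot\rangle$. Tuples are pairs nested to the left, and numbers are identified with numerals.

A *rule set* $U$ is a finite set of pairs of terms $l\to r$, where $r$ may contain variables absent from $l$. Write $t\to_Ut'$ if $(t,t')$ is an instance of a rule, so that rewriting takes place only at the root. Let

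$$H_U\ \equiv\ \forall x,y\,\Bigl(E(x,y)\to\bigvee\nolimits_{l\to r\in U}\exists\overline z\,(x=l\wedge y=r)\Bigr),$$

where the variables of the rules are renamed to $\overline z$. Let $S_U$ be the sequent $H_U,P(x)\vdash\exists y\,C(y)$.

**Lemma 6.** *$S_U\in\mathrm{Ord}$ if and only if $\to_U$ is acyclic. $S_U\in\mathrm{Ord}_{wf}$ if and only if $\to_U$ is terminating.*

*Proof.* If $\to_U$ is acyclic, put $P(t)>P(t')$ when $t\to_U^+t'$. This ordering is well-founded if $\to_U$ terminates. Apply Lemma 3 with $\Theta=\{H_U\}$, with $F_P\equiv\exists y\,C(y)$, and with the pair $(l,(l,r))$ for each rule. Since $Cl(F)$ is logically valid, Lemma 1 gives $S_U$.

Conversely, given a cycle or an infinite chain, interpret $P$ by its terms, $E$ by its steps and $C$ by $\emptyset$. Theorem 1 applies. ∎

We use a standard encoding of machines. Let $\mathcal G\subseteq\mathbb N^2$ be recursively enumerable. Take a nondeterministic counter machine with states $1,\dots,f$, where $f$ is final and has no instruction. Choose it so that, started in state $1$ with counters $(m,0,\dots,0)$, it can reach $f$ with first counter $m'$ exactly when $(m,m')\in\mathcal G$. The rule set $U_{\mathcal G}$ consists of

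$$\begin{array}{ll}
\text{(a)}&\langle0,sx,y\rangle\to\langle0,x,sy\rangle,\\
\text{(b)}&\langle0,0,y\rangle\to\langle1,z,y,0,\dots,0\rangle,\\
\text{(c)}&\langle q,sz,\overline c\rangle\to\langle q',z,\overline c'\rangle\quad\text{for each instruction from }q\text{ to }q',\\
\text{(d)}&\langle f,z,x_1,\dots,x_k\rangle\to\langle0,x_1,0\rangle.
\end{array}$$

In (c), the affected counter changes from $x_i$ to $sx_i$, from $sx_i$ to $x_i$, or from $0$ to $0$. These represent an increment, a decrement and a zero test. The other counters are unchanged variables. Rule (b) guesses a time bound $z$.

**Lemma 7.** *We have $\langle0,m,0\rangle\to^*\langle0,0,m'\rangle$ if and only if there is a $\mathcal G$-path, possibly empty, from $m$ to $m'$. Moreover, $U_{\mathcal G}$ is acyclic, or terminating, exactly when $\mathcal G$ is.*

*Proof.* If $(m,m')\in\mathcal G$, a large enough numeral for $z$ gives a chain of tuples of numerals from $\langle0,m,0\rangle$ to $\langle0,m',0\rangle$. So paths, cycles and infinite chains of $\mathcal G$ lift to $U_{\mathcal G}$.

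Conversely, let $|t|$ count the leading symbols $s$ of an arbitrary term $t$. Under $|\cdot|$, every (c)-step is a machine step. Hence the values $|y|$ at successive terms $\langle0,0,y\rangle$ of any chain are related by $\mathcal G$. Neither (a) nor (c) can be applied forever without interruption, so an infinite chain uses (b) infinitely often. It yields an infinite $\mathcal G$-chain, which is periodic if the given chain is. ∎

**Theorem 4 (complexity of provability).** *For $\Phi_r$ over $0$, $s$ and pairing:*

1. *$\mathrm{Ord}$ is $\Sigma^0_2$-complete;*
2. *$\mathrm{Ord}_{wf}$ is $\Pi^1_1$-complete;*
3. *some sequent in $\mathrm{Ord}_{wf}\cap\mathrm{LKID}$ has no ordered proof whose orderings are all decidable.*

*Proof.* **Upper bounds.** Guess a tree-set, its measures and the finitely many pairs of atoms to be compared in each SCC. Suitable orderings exist exactly when, in each SCC, the instances of these pairs form an acyclic relation. This is a $\Pi^0_1$ condition. Suitable well-founded orderings exist exactly when these relations terminate, which is a $\Pi^1_1$ condition. All other requirements are decidable.

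**Hardness in 2.** Well-foundedness of recursively enumerable relations is $\Pi^1_1$-complete [12]. Lemmas 6 and 7 reduce it to $\mathrm{Ord}_{wf}$.

**Hardness in 1.** The property $W\ne\mathbb N$ of a recursively enumerable set $W$ is $\Sigma^0_2$-complete [12]. Let $\mathcal G=\{(m,m):m\in W\}$ and let $n$ be a new variable. In $U_{\mathcal G}$, change the right side of (d) to $\langle0,n,0\rangle$. Then replace every rule $l\to r$ by $\langle l,n\rangle\to\langle r,n\rangle$. Call the result $V$, and let $V_m$ be its instance with the numeral $m$ for $n$.

A cycle of $V_m$ must use (d), which restarts the machine on $m$. As in Lemma 7, $V_m$ therefore has a cycle exactly when $m\in W$.

Let $\Theta$ consist of $H_V$ and the injectivity of pairing. With an ordinary predicate $D$, consider the sequent

$$\Theta,\ D(0),\ \forall n\,(D(n)\to D(sn)),\ \forall n\,(D(n)\to\exists x\,P(\langle x,n\rangle))\ \vdash\ \exists y\,C(y).\tag{3}$$

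Suppose that $W=\mathbb N$, and choose a cycle of each $V_m$. Interpret $P$ and $E$ by these disjoint cycles, $D$ by the numerals and $C$ by $\emptyset$. This bounded free fixed point falsifies (3), so (3) is not in $\mathrm{Ord}$.

Suppose that $m\notin W$. Use the ordering generated by $V_m$ and the formula

$$F_P(x)\ \equiv\ (\exists x'\;x=\langle x',m\rangle)\to\exists y\,C(y).$$

Under $\Theta$, an $E$-edge leaving an element $\langle x',m\rangle$ is the value of a rule of $V_m$, and it ends at an element of the same form. Thus (2) holds for the rules of $V_m$, and $\Theta$ implies $Cl(F)$. The hypotheses of (3) also imply $\exists x\,P(\langle x,m\rangle)$. By Lemmas 3 and 1, (3) is in $\mathrm{Ord}$.

**Part 3.** For each program $e$ and each $d\ge1$, choose $K$ with $K!>d^K$ and a set $J_{e,d}$ of $K$ numbers greater than $d$. Make these choices computably, with the sets pairwise disjoint. For $m\in J_{e,d}$, define the *block*

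$$\mathcal B_m=\{P(\langle0,m-i,i\rangle):1\le i\le d\}.$$

Run $e$ on all pairs of atoms from these $K$ blocks. Suppose that it halts on all of them and describes a strict partial order $>$.

There are $d^K$ ways to select one atom from each block. Each selection is $>$-descending for at most one enumeration of $J_{e,d}$. Since $K!>d^K$, some enumeration $m_1,\dots,m_K$ admits no chain

$$L_1>\dots>L_K\quad\text{with }L_i\in\mathcal B_{m_i}.\tag{4}$$

Find the first such enumeration and put all its pairs $(m_i,m_{i+1})$ into $\mathcal G$. Then $\mathcal G$ is recursively enumerable and is a disjoint union of finite paths. With $U=U_{\mathcal G}$, Lemmas 6 and 7 give $S_U\in\mathrm{Ord}_{wf}$. Clearly $S_U\in\mathrm{LKID}$.

Assume that $S_U$ has an ordered proof whose orderings are among $>_1,\dots,>_h$, decided by distinct programs $e_1,\dots,e_h$, with $h\ge1$. Let $d\ge1$ bound the lengths of its rb-paths.

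For each $j$, take the enumeration $m_1,\dots,m_K$ chosen for $J_{e_j,d}$. Take a $U$-chain $\gamma_j$ of tuples of numerals from $\langle0,m_1,0\rangle$ to $\langle0,0,m_K\rangle$ that passes through each $\langle0,m_i,0\rangle$ in turn. It traverses each of the $K$ blocks as $d$ consecutive inner terms. The chains have no repetitions, since $U$ is acyclic. They are pairwise disjoint by Lemma 7, since $\mathcal G$ does not connect different sets $J_{e,d}$.

Divide the algebra of ground terms by the congruence that identifies the last term of each $\gamma_j$ with the first term of $\gamma_{j+1}$, with indices modulo $h$. These end terms are triples beginning with $0$, so none is a proper subterm of a term of any chain. Consequently every inner term is alone in its class, and the class of an end term is just the identified pair. The chains now form one simple cycle.

Interpret $P$ and $E$ by this cycle and $C$ by $\emptyset$. This fixed point satisfies $H_U$ and falsifies $S_U$. Lemma 2 gives an ordering $>_j$ and a sequence of facts that goes round the cycle forever, advancing by between $1$ and $d$ positions at a time.

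During a complete traversal of $\gamma_j$, the sequence meets each of the $K$ blocks. From the first block to the last, it visits only inner terms. These have unique representatives, so clause 2 of Lemma 2 and stability show that the corresponding atoms descend in $>_j$. By transitivity we obtain a chain (4), a contradiction. ∎

**Comparison with earlier work.** The implementation E-Cyclist [15] uses a trace-based form of the criterion, in which a progress point replaces the comparison $l[\theta]>r$. Our negative results do not apply to that form. Indeed, it accepts the pre-proofs built for Theorem 2(1) for every $\Phi$, since their singleton measures are linked by progressing traces. Example 1 therefore separates the theorems of the two forms. Recent work on translating cyclic proofs into inductive ones [10] and on injective traces [2] also concerns conditions on traces rather than syntactic orderings. Hetzl and Vierling [11] obtain unprovability results for a different cyclic method, clause set cycles.

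In logic programming, a well-founded level mapping is known to exclude non-least Herbrand models of the completion of a positive program [1, 9]. Self-supporting loops are the familiar obstruction, and we borrow them for the countermodels of Theorem 2. Our notion of acyclicity is weaker than that of [1], because it allows infinite chains. The additional ingredient here is Lemma 2, which shows that the obstruction survives arbitrary cuts, measures and orderings. Its forest argument is the usual one for multiset orderings [6]. The $\Pi^1_1$-completeness of dependency pair problems [8] is the rewriting analogue of Theorem 4(2).

## 4 Conclusions and future work

The syntactic ordering in the criterion of [14] changes the set of provable sequents. For open definitions, the criterion contains ordinary induction exactly when no atom calls itself, directly or indirectly. When there are no nullary inductive predicates, an explicit definition of one projection symbol removes this restriction, even with a recursive path ordering. For reachability over zero, successor and pairing, the theorems are not recursively enumerable, and the assumption of polynomial-time comparisons loses some of them.

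Two questions remain open. We do not know whether the syntactic and trace-based forms of the criterion prove the same sequents for every acyclic definition. We also do not know for which open definitions induction can be derived with recursive path orderings alone, without additional hypotheses.
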